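# Heavy-Tailed Gradients and Depth Thresholds for Learning Unclamped Coupling Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients of invertible flow models have been observed to be heavy-tailed, and robust mean estimators have been proposed as a remedy. In this work, we determine how far any remedy can go. We study well-specified affine coupling flows with $L$ layers, ReLU conditioners with bounded weights, and an unclamped exponential scale. We call the weights *regular* if they lie in an explicit open set, which contains nearly all weights of a wide, high-dimensional model. At regular weights, the gradient norm exceeds the $L$-fold exponential of $r$ with probability $e^{-\Theta(r^2)}$, and no convex combination of a mini-batch escapes this law. We then find the exact depths at which learning in Kullback–Leibler divergence fails. With two layers, the minimax risk is $e^{\Theta(\sqrt{\log n})}/n$, yet any method that returns a flow from the model is inconsistent at almost every regular weight. With three or more layers, *every* estimator has infinite excess test loss at almost every regular weight, for every sample size. For sub-Gaussian data, the minimax risk becomes infinite at exactly five layers.

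## 1 Introduction

A standard way to learn under heavy tails is to replace the average of the sample gradients by a robust estimate of their mean (Prasad et al., 2020). Anonymous (n.d.) follows this approach with a spectral filter, Filterpd, and proves sub-Gaussian error bounds under a fourth moment assumption. That work also reports heavy-tailed gradients for Real-NVP (Dinh et al., 2016). In its experiments, the test loss of this model varies erratically, and a heuristic called Streaming-Filterpd makes it more stable.

These findings invite an extension of the theory to flow models. The moment assumption has since been weakened: filtering and reweighting need only a variance (Diakonikolas et al., 2020; Oliveira et al., 2026), and other mean estimators need only a moment of order above one (Cherapanamjeri et al., 2022). This leaves two questions. How many moments do the gradients of a flow have? If they have too few, can a better estimator still control the test loss?

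We answer both questions for affine coupling flows with an unclamped exponential scale and bounded weights. We work in the favorable case where the data come from the model. Our contributions are the following:

- We show that likelihood models can be learned without any moment of the gradient. A $q$-th moment of the *logarithm* of a local gradient envelope gives the rate $n^{-(1-1/q)}$, and this exponent is optimal.
- We determine the gradient tail of a flow at every depth, for all regular weights (Definition 2). Moments disappear at depth two, and logarithmic moments at depth three.
- We prove that these are also the thresholds for learning. Methods that return a flow from the model fail from depth two, however they aggregate gradients. All methods fail from depth three.
- We show that sub-Gaussian data move the second threshold to exactly five. We also treat sigmoid and clamped scales.

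| Depth | Gradient at regular weights | Estimators that return a flow from the model | Minimax risk of all estimators |
|---|---|---|---|
| $L=1$ | all moments finite | consistency is possible | $O(\log n/n)$ |
| $L=2$ | only logarithmic moments finite | all inconsistent | $e^{\Theta(\sqrt{\log n})}/n$ |
| $L\ge3$ | no logarithmic moment finite | all have infinite risk | $\infty$ |

Table 1: Results for well-specified, unclamped flows with bounded weights, under Kullback–Leibler loss.

**Notation and conventions.** Let $\exp_0(r)=r$ and $\exp_{j+1}(r)=\exp(\exp_j(r))$. We write $|\cdot|$ for the Euclidean norm, $\odot$ for the entrywise product, and $a^+=\max(a,0)$. An *estimator* $\widehat P$ is a measurable map from $n\ge2$ independent samples and a random seed to a probability distribution. Its excess test loss is $\mathrm{KL}(P_\theta\|\widehat P)$, and the minimax risk over a parameter set $S$ is
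$$\mathcal R_n(S)=\inf_{\widehat P}\sup_{\theta\in S}\mathbb E\,\mathrm{KL}(P_\theta\|\widehat P).$$
Positive constants $c,C$ may depend on the architecture, including its dimension, depth and weight bound. Constants $c_\theta,C_\theta$ may also depend on $\theta$. "Almost every" refers to Lebesgue measure.

## 2 Likelihood Estimation under Logarithmic Moments

We first ask how little can be assumed about the gradient. Let $(p_\theta)$ be any family of positive densities indexed by $\Theta=[-W,W]^d$, where $W\ge1$.

**Definition 1 (Log-Envelope).** *The log-envelope $\Lambda_\theta(x)$ is the infimum of all $t\ge1$ such that*
$$|\log p_{\theta'}(x)-\log p_\theta(x)|\le e^t\|\theta'-\theta\|_\infty\quad\text{for all }\theta'\in\Theta\text{ with }\|\theta'-\theta\|_\infty\le e^{-t}.$$

At interior points of differentiability, $|\nabla_\theta\log p_\theta(x)|\le e^{\Lambda_\theta(x)}$. Informally, $\Lambda_\theta(x)$ counts the digits of $\theta$ that matter for the likelihood of $x$.

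Our benchmark is the averaged Bayes predictor of Barron (1987); see also Yang & Barron (1999). Its usual analysis needs Kullback–Leibler neighborhoods of positive prior mass. These can be null sets for flows, so we apply the same argument separately to each realized sample.

**Algorithm 1** Averaged Bayes Predictor (Barron, 1987)
```
Require: Samples X_1, ..., X_n
1: for i = 0 to n-1 do
2:     Let w_i be the posterior given X_1, ..., X_i under the uniform prior on Θ
3:     Let q_i be the mixture of the densities p_θ under w_i
4: end for
5: return (q_0 + ... + q_{n-1}) / n
```

**Theorem 1.** *For every $\theta\in\Theta$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{KL}(P_\theta\|\widehat P)\le\frac{1+d\log(2Wn)+d\,\mathbb E\max_{i\le n}\Lambda_\theta(X_i)}{n}.\tag{1}$$
*The risk therefore tends to zero if $\mathbb E\Lambda_\theta<\infty$, and is $O(n^{1/q-1})$ if $\mathbb E\Lambda_\theta^q<\infty$ for some $q\ge1$.*

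*Conversely, for each $q\ge1$ there is a constant $K_q$ such that, for all large $n$, some one-parameter family with $\sup_\theta\mathbb E\Lambda_\theta^q\le K_q$ has minimax risk at least $n^{1/q-1}/64$.*

**Remarks:** Theorem 1 applies even when the population gradient does not exist. Its lower bound uses a mechanism that recurs below: a rare test point depends on more digits of $\theta$ than the training set has revealed, and the estimator pays for each missing digit. All proofs are in the appendix.

## 3 Tails of Gradients in Coupling Flows

We now describe the model. The data lie in $\mathbb R^{2m}$ with $m\ge2$. Let $z=(u_{-1},u_0)$ be a standard Gaussian vector split into two halves, and set
$$u_l=u_{l-2}\odot e^{s_l(u_{l-1})}+t_l(u_{l-1}),\quad l=1,\dots,L,\qquad X=(u_{L-1},u_L).\tag{2}$$
This is the affine coupling flow with alternating masks.

Each conditioner $s_l,t_l:\mathbb R^m\to\mathbb R^m$ is a fully connected ReLU network. It has $D\ge1$ hidden layers of width at least $h\ge2$, and an affine output layer. All weights and biases are collected in $\theta\in\Theta=[-W,W]^d$, and $P_\theta$ is the law of $X$. Its density is computed by
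$$u_{l-2}=(u_l-t_l(u_{l-1}))\odot e^{-s_l(u_{l-1})},\qquad
\log p_\theta(X)=-\frac{|z|^2}2-\sum_{l=1}^L\mathbf 1^Ts_l(u_{l-1})-m\log(2\pi).\tag{3}$$

Earlier work has studied the size of the outputs and Jacobians of such maps. Jaini et al. (2020) show that Lipschitz triangular flows preserve light tails, and Tam et al. (2026) relate the tails of a target to the derivatives of a transport map. Behrmann et al. (2021) document exploding inverses in affine couplings, and Andrade (2024) connects unstable training to the growth of samples with depth. Our concern is the law of the parameter gradient, for which we need matching upper and lower bounds.

Let $\bar s_l,\bar t_l$ denote the conditioners with all biases set to zero, and let $e_1,\dots,e_m$ be the standard basis.

**Definition 2 (Regular Weights).** *An interior point $\theta\in\Theta$ is regular if, for every layer $l$ and every $v\in\{\pm e_1,\dots,\pm e_m\}$:*

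1. *no hidden pre-activation of $\bar s_l$ or $\bar t_l$ vanishes at $v$;*
2. *the entries of $\bar s_l(v)$ are distinct, nonzero, and not all of one sign;*
3. *the Jacobian of $\bar t_l$ at $v$ has no zero entry.*

The regular weights form a nonempty open set. They occupy a fraction of at least $1-4mL(2^{-m}+D2^{-h})$ of $\Theta$ (Appendix C).

Write $g_\theta(x)=\nabla_\theta\log p_\theta(x)$, with the value zero where the gradient does not exist.

**Theorem 2.** *Let $\theta$ be regular and $X\sim P_\theta$. For all large $r$,*
$$e^{-C_\theta r^2}\le\Pr\big(|g_\theta(X)|\ge\exp_L(r)\big)\le e^{-cr^2}.\tag{4}$$
*The upper bound holds at every interior $\theta$. Moreover, for regular $\theta$ and a mini-batch of $N$ independent samples, with probability at least $e^{-NC_\theta r^2}$ every convex combination of the $N$ gradients has norm at least $\exp_L(r)$.*

**Remarks:** At depth one the tail is of log-normal type, and all moments are finite. At depth two, $\mathbb E|g_\theta|^a=\infty$ for every $a>0$. From depth three, even $\mathbb E\log^a(1+|g_\theta|)=\infty$ for every $a>0$. At regular weights, guarantees based on mean estimation can therefore cover only a single layer.

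Filterpd, Streaming-Filterpd, geometric median-of-means and removal of the largest gradients all return convex combinations. Their outputs have no finite moments from depth two, whatever the batch size and the number of discarded points.

## 4 Depth Thresholds for Learning

Heavy-tailed gradients do not by themselves rule out learning, as Theorem 1 shows. We next give lower bounds that apply to any use of the samples.

Consistency in Kullback–Leibler divergence is known to be impossible over large nonparametric classes (Györfi et al., 1994). It is possible when the truth has finite divergence from a known reference distribution (Barron et al., 1992). For triangular flows, Irons et al. (2022) obtain rates under smoothness and compact support assumptions. To our knowledge, no impossibility result was known for a fixed coupling architecture with bounded weights.

**Theorem 3.** *Consider the model (2).*

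*(a) If $L=1$, then $\mathcal R_n(\Theta)\le C\log n/n$.*

*(b) If $L=2$, then $e^{c\sqrt{\log n}}/n\le\mathcal R_n(\Theta)\le e^{C\sqrt{\log n}}/n$ for all large $n$.*

*(c) Let $L\ge3$, and fix any $n$ and any estimator. For almost every regular $\theta$,*
$$\mathrm{KL}(P_\theta\|\widehat P)=\infty\quad\text{almost surely.}$$
*If $\widehat P$ has density $\widehat p$ and $X_1',X_2',\dots$ are fresh samples, then almost surely, for all large $N$,*
$$\frac1N\sum_{i=1}^N\log\frac{p_\theta(X_i')}{\widehat p(X_i')}\ge\exp_{L-1}\big(c_\theta\sqrt{\log N}\big).\tag{5}$$

**Remarks:** By (5), the measured excess bits per dimension grow faster than every power of the size of the test set. Part (c) holds even if the estimator is told all parameters except one bias. Its "almost every parameter" form follows Rissanen (1986).

The failure is specific to the logarithmic loss. The sets $\{x:p_\theta(x)>p_{\theta'}(x)\}$ form a definable family in the real exponential field, so they have finite VC dimension (Wilkie, 1996; Laskowski, 1992). The minimum distance estimator thus has expected total variation error $O(n^{-1/2})$ at every depth (Devroye & Lugosi, 2001).

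Algorithm 1 returns a mixture, whereas gradient-based training returns a single flow. Such methods fail one layer earlier.

**Theorem 4.** *(a) If $L=1$, maximum likelihood over $\Theta$ has risk at most $C/\sqrt n$.*

*(b) Let $L=2$. Let $\Theta'$ be the parameter set of any fixed two-layer model of the form (2), possibly with larger conditioners and a larger weight bound. Each regular $\theta\in\Theta$ has a constant $\Delta(\theta,\Theta')>0$ such that the following holds. For any $n$ and any estimator $\widehat\theta$ with values in $\Theta'$, for almost every regular $\theta$, almost surely,*
$$\mathrm{KL}(P_\theta\|P_{\widehat\theta})=\infty\qquad\text{or}\qquad\mathrm{TV}(P_\theta,P_{\widehat\theta})\ge\Delta(\theta,\Theta').$$

**Remarks:** A trained two-layer flow that comes close to the truth must have infinite test loss. This covers robust gradient descent, Streaming-Filterpd and gradient clipping, under any tuning that keeps the weights in a fixed bounded set.

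### 4.1 Light-Tailed Data

Regular flows generate heavy-tailed samples, so one may suspect that the data alone cause the difficulty. To separate the two effects, let
$$\Theta_{\rm sg}=\{\theta\in\Theta:\ \mathbb E_\theta\exp(|X|^2/K^2)\le2\},$$
where $K\ge4\sqrt m$ is fixed. Constants may now depend on $K$.

**Theorem 5.** *If $L\le2$, then $\mathcal R_n(\Theta_{\rm sg})\le C\log n/n$. If $L\in\{3,4\}$, then $\mathcal R_n(\Theta_{\rm sg})=e^{\Theta(\sqrt{\log n})}/n$. If $L\ge5$, then $\mathcal R_n(\Theta_{\rm sg})=\infty$ for every $n$.*

**Remarks:** The five-layer example is explicit. Up to the order of the coordinates, it is
$$X=\big(z_1,\ z_2,\ z_3,\ b+z_4e^{-V}\big),\qquad V=z_3^+\exp\big(z_2^+e^{z_1^+}\big),\qquad b\in[-1,1].\tag{6}$$
This iterates the funnel of Neal (2003). The last two layers erase the large intermediate values, as in reversible computation (Bennett, 1973).

### 4.2 Other Scale Functions

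Implementations often modify the scale. Dinh et al. (2016) pass $s_l$ through a hyperbolic tangent with a learned multiplier. Another common choice multiplies by a sigmoid in the normalizing direction (see Behrmann et al., 2021). The two changes have different statistical effects.

**Proposition 6.** *(a) (Sigmoid scale.) Replace $e^{s_l}$ in (2) by $1+e^{s_l}$, and let $L\ge4$. For any $n$ and any estimator, for almost every regular $\theta$, we have $\mathrm{KL}(P_\theta\|\widehat P)=\infty$ almost surely.*

*(b) (Clamped scale.) Replace $s_l$ in (2) by $B\tanh(s_l)$, with $B\ge1$. At every depth, $\mathcal R_n(\Theta)\le C(B+\log n)/n$. If $B\ge C\log^2n$, then also $\mathcal R_n(\Theta)\ge cB/(n\log n)$. The constants do not depend on $B$.*

**Remarks:** A fixed clamp restores learnability. A multiplier that is learned without an a priori bound leaves the minimax risk infinite, since $B$ in part (b) is then arbitrary.

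## 5 Discussion

In this work, we locate the limits of robust gradient estimation for unclamped coupling flows. Gradient moments exist at depth one. Averaging over models still succeeds at depth two, and no estimator controls the test loss from depth three. Bounding the scale, which is usually presented as a numerical safeguard, thus changes what is statistically possible.

Our lower bounds concern continuous data drawn from the model. They do not apply directly to dequantized images, which have bounded support and density, so they do not by themselves explain the CIFAR-10 experiments of Anonymous (n.d.). A natural next question is how the sample complexity of training a single clamped flow grows with depth on such data.

## References

Daniel Andrade. Stable training of normalizing flows for high-dimensional variational inference. *arXiv:2402.16408*, 2024.

Anonymous. Efficient estimators for heavy-tailed machine learning. Manuscript under double-blind review, n.d.

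Andrew Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

Andrew Barron, László Györfi, and Edward van der Meulen. Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, 38, 1992.

Jens Behrmann, Paul Vicol, Kuan-Chieh Wang, Roger Grosse, and Jörn-Henrik Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. In *AISTATS*, 2021.

Charles Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

Yeshwanth Cherapanamjeri, Nilesh Tripuraneni, Peter Bartlett, and Michael Jordan. Optimal mean estimation without a variance. In *COLT*, 2022.

Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Ilias Diakonikolas, Daniel Kane, and Ankit Pensia. Outlier robust mean estimation with subgaussian rates via stability. In *NeurIPS*, 2020.

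Laurent Dinh, Jascha Sohl-Dickstein, and Samy Bengio. Density estimation using Real NVP. *arXiv:1605.08803*, 2016.

László Györfi, István Páli, and Edward van der Meulen. There is no universal source code for an infinite source alphabet. *IEEE Transactions on Information Theory*, 40, 1994.

Nicholas Irons, Meyer Scetbon, Soumik Pal, and Zaid Harchaoui. Triangular flows for generative modeling: Statistical consistency, smoothness classes, and fast rates. In *AISTATS*, 2022.

Priyank Jaini, Ivan Kobyzev, Yaoliang Yu, and Marcus Brubaker. Tails of Lipschitz triangular flows. In *ICML*, 2020.

Michael Laskowski. Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45, 1992.

Radford Neal. Slice sampling. *Annals of Statistics*, 31, 2003.

Roberto Oliveira, Zoraida Rico, and Philip Thompson. The optimization landscape of robust high-dimensional mean estimation: Stability, moment adaptation, and mirror descent reweighting. *arXiv:2611.14966*, 2026.

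Adarsh Prasad, Arun Sai Suggala, Sivaraman Balakrishnan, and Pradeep Ravikumar. Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society B*, 82, 2020.

Jorma Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14, 1986.

Edric Tam, Qingyang Liu, Barbara Engelhardt, and Ray Bai. Intrinsic gradient barriers in pushforward deep generative models. *arXiv:2610.34484*, 2026.

Aad van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Alex Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9, 1996.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## A Two Lower Bound Lemmas

For any event $E$, data processing and the inequality $(1-a)\log(1-a)\ge-a$ give
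$$\mathrm{KL}(P\|Q)\ge P(E)\Big(\log\frac{P(E)}{Q(E)}-1\Big).\tag{7}$$
For any real statistic $y$ and any distribution $Q$, Fubini's theorem gives
$$\int_{\mathbb R}Q(|y-b|\le\varepsilon)\,db=2\varepsilon.\tag{8}$$

A *funnel family* is a family of laws of $(\zeta,Y)$, where $Y=b+\xi e^{-V}$ and $b\in[-1,1]$. Here $\zeta$ has a fixed law, $V\ge0$ is a fixed function of $\zeta$, and $\xi\sim N(0,1)$ is independent of $\zeta$.

**Lemma 1.** *In a funnel family, suppose $\Pr(V>\tau)\le1/(8n)$ and $\Pr(V\ge t)\ge2\omega$, where $\tau\ge0$ and $\omega>0$. Then the minimax risk is at least*
$$\frac\omega2\Big(t-\tau-\log\frac{22\sqrt n}{\omega}\Big).$$

*Proof.* We may assume that the bound is positive. Draw $b$ uniformly from $[-1,1]$. Let $\varepsilon=e^{-t}$ and $E_b=\{|Y-b|\le\varepsilon\}$. Since $\Pr(|\xi|\le1)\ge1/2$, we have $P_b(E_b)\ge\omega$.

With probability at least $7/8$, the precision $J=\sum_ie^{2V_i}$ is at most $ne^{2\tau}$. Condition on $\zeta_1,\dots,\zeta_n$ with this property. The weighted mean $\bar Y=J^{-1}\sum_ie^{2V_i}Y_i$ has law $N(b,1/J)$. The residuals $Y_i-\bar Y$ are independent of $(b,\bar Y)$. After conditioning also on the residuals and the seed, the estimator is a function $Q_{\bar Y}$ of $\bar Y$ alone.

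Let $\varphi_J$ be the $N(0,1/J)$ density. By (8),
$$\mathbb E\,Q_{\bar Y}(E_b)\le\varepsilon\int\sup_{|b|\le1}\varphi_J(y-b)\,dy=\varepsilon\big(1+\sqrt{2J/\pi}\big)\le2\sqrt n\,e^{\tau-t}.$$
By Markov's inequality, $\widehat P(E_b)\le8\sqrt n\,e^{\tau-t}$ with overall probability at least $\frac78\cdot\frac34>\frac12$. Apply (7) on this event, and use $8e<22$. ∎

**Lemma 2.** *Let $j\ge2$, $a>0$ and $\varepsilon_R=\exp(-\exp_j(aR))$. Let $(P_b)$ be a family with Lebesgue densities $p_b$, indexed by a measurable subset of $\mathbb R$. Suppose a statistic $y$, not depending on $b$, satisfies*
$$P_b(|y-b|\le\varepsilon_R)\ge e^{-R^2}\quad\text{for each $b$ and all large integers }R.$$
*Fix any $n$ and any estimator. For almost every $b$, almost surely, $\mathrm{KL}(P_b\|\widehat P)=\infty$. If $\widehat P$ has a density, the average in (5) is also at least $\exp_j(\frac a2\sqrt{\log N})$ for all large $N$.*

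*Proof.* Let $E_R=\{|y-b|\le\varepsilon_R\}$ and fix a distribution $Q$. By (8), the function $b\mapsto\sum_R\varepsilon_R^{-1/2}Q(E_R)$ is integrable. Hence, for almost every $b$,
$$Q(E_R)\le\varepsilon_R^{1/2}\quad\text{for all large }R.\tag{9}$$
Apply this to the output of the estimator on each fixed data set and seed. By Fubini's theorem, for almost every $b$, property (9) holds for almost every data set and seed. Since $P_b^n$ has a density, it holds almost surely. Inequality (7) then gives
$$\mathrm{KL}(P_b\|\widehat P)\ge e^{-R^2}\Big(\tfrac12\exp_j(aR)-R^2-1\Big)$$
for all large $R$. The right side tends to infinity because $j\ge2$.

For the second claim, take $R=\lfloor\sqrt{(\log N)/2}\rfloor$. The probability that none of the first $N$ test points lies in $E_R$ is at most $e^{-\sqrt N}$. By (9), the probability that one of them lies in $E_R\cap\{p_b/\widehat p\le\varepsilon_R^{-1/4}\}$ is at most $N\varepsilon_R^{1/4}$. Both bounds are summable in $N$.

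By the Borel–Cantelli lemma, for all large $N$ some term of the sum in (5) is at least $\frac14\exp_j(aR)$. The negative parts of the terms have mean at most $\mathbb E[\widehat p/p_b]\le1$, so their average is eventually below $2$. Finally, $\exp_j(aR)/(4N)-2\ge\exp_j(\frac a2\sqrt{\log N})$ for large $N$. ∎

## B Proof of Theorem 1

Let $\tau>\max_i\Lambda_\theta(X_i)$ and $\rho=e^{-\tau}/n$. On the set $\{\theta'\in\Theta:\|\theta'-\theta\|_\infty\le\rho\}$, the log-likelihood of the sample is within $1$ of its value at $\theta$. This set has prior mass at least $(\rho/2W)^d$. Therefore
$$\log\frac{\prod_ip_\theta(X_i)}{\int\prod_ip_{\theta'}(X_i)\,w_0(d\theta')}\le1+d\tau+d\log(2Wn).$$
Let $\tau$ decrease to the maximum and take expectations. By the chain rule, the left side has mean $\sum_{i<n}\mathbb E\,\mathrm{KL}(p_\theta\|q_i)$. Convexity gives (1). The two consequences follow because the expected maximum is $o(n)$ for integrable variables and is at most $(n\mathbb E\Lambda_\theta^q)^{1/q}$.

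For the converse, take a funnel family in which $V=n^{1/q}$ with probability $1/(8n)$ and $V=0$ otherwise. Changing $b$ by $\eta$, with $|\eta|\le e^{-V}$, changes the log-density by at most $e^V(|\xi|+\frac12)|\eta|$. Hence $\Lambda_b\le V+1+\log(1+|\xi|)$, and its $q$-th moment is bounded independently of $n$. Apply Lemma 1 with $\tau=0$, $t=n^{1/q}$ and $\omega=1/(16n)$. ∎

## C Proof of Theorem 2

**The regular set.** The conditions of Definition 2 are open. Draw $\theta$ uniformly from $\Theta$, and fix $l$ and $v$. Given a nonzero input, the pre-activations of a layer of a bias-free network are independent, symmetric and continuous. Hence some hidden layer of $\bar s_l$ or $\bar t_l$ is entirely inactive with probability at most $2D2^{-h}$. The event that no layer is inactive and the entries of $\bar s_l(v)$ share a sign has probability at most $2^{1-m}$.

Outside these two events, Definition 2 can fail only if one of finitely many nonzero polynomials in the weights vanishes. A union bound over the $2mL$ pairs $(l,v)$ gives the fraction stated in Section 3.

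Both events are avoided on a nonempty open set. For example, let the first hidden layer contain units with pre-activations $\pm\frac12\mathbf 1^Tu$, let later hidden weights be positive, and include one positive and one negative output row. So regular weights exist.

**Lemma 3.** *For every $\theta\in\Theta$,*
$$\Lambda_\theta(X)\le\exp_{L-1}\big(C(1+|z|)\big)\quad\text{and}\quad\Lambda_\theta(X)\le\exp_{\lceil L/2\rceil-1}\big(C(1+|z|+|X|)\big).$$

*Proof.* Each conditioner $f$ satisfies
$$|f(u;\theta)|\le C(1+|u|),\qquad|f(u;\theta)-f(u';\theta')|\le C\big(|u-u'|+(1+|u|)\|\theta-\theta'\|_\infty\big).$$
Let $U=1+\max_{-1\le l\le L-1}|u_l|$. We first show that $\Lambda_\theta(X)\le CU$.

By (2), $|u_l|\le e^{C_0U}$ for all $l\le L$. Consider the region $\theta'\in\Theta$, $|u|\le U+1$, $|w|\le e^{C_0U}+1$. There the inverse step $(\theta',u,w)\mapsto(w-t_l(u))\odot e^{-s_l(u)}$ is $A$-Lipschitz in each argument, with $A=e^{C_1U}$.

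Let $\eta=\|\theta'-\theta\|_\infty\le(3A)^{-L}$, and compute $u_l'$ from the same $X$ using $\theta'$. Downward induction gives
$$|u_l'-u_l|\le(3A)^{L-1-l}\eta\le1\qquad(-1\le l\le L-1),$$
so the computation stays in the region. By (3), the log-density changes by at most $CU(3A)^L\eta$. This proves $\Lambda_\theta(X)\le CU$.

Next let $N_l=1+|u_{l-1}|+|u_l|$. Equations (2) and (3) give $N_l\le e^{CN_{l-1}}$ and $N_{l-1}\le e^{CN_l}$. Constants can be moved inside a tower, since $C\exp_j(r)\le\exp_j(Cr)$ for $C,r\ge1$. Thus, for $0\le l\le L-1$,
$$1+|u_l|\le N_l\le\exp_l(CN_0),\qquad1+|u_l|\le N_{l+1}\le\exp_{L-1-l}(CN_L).$$
The first bound gives the first claim. For the second, use $\min(l,L-1-l)\le\lceil L/2\rceil-1$. ∎

For the lower bound we follow a box of latent points through the flow. Let
$$Z_R=\{z:\ u_{-1}\in[1,2]^m,\ u_0\in Re_1+[1,2]^m\},\qquad M_l=\|u_l\|_\infty.$$
For large $R$, we have $\Pr(Z_R)\ge e^{-R^2}$. Let $b\in\mathbb R^m$ be the output bias of $t_L$. Below, $o(\cdot)$ refers to $R\to\infty$ and is uniform on $Z_R$.

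**Lemma 4.** *Let $\theta$ be regular. There are signed basis vectors $v_0,\dots,v_L$ and an index $k$, locally constant in $\theta$ and independent of the biases, such that the following hold on $Z_R$ for large $R$.*

*(a) $u_l=M_l(v_l+o(1))$ and $M_l\ge\exp_l(c_\theta R)$, for $0\le l\le L$.*

*(b) $|u_{L,k}-t_{L,k}(u_{L-1})|\le e^{-c_\theta M_{L-1}}$.*

*(c) The gradient exists. Its $b_k$-coordinate has constant sign and modulus at least $e^{c_\theta M_{L-1}}$.*

*Proof.* Suppose $u=M(v+o(1))$, where $v$ is a signed basis vector and $M\to\infty$. By condition 1 of Definition 2, the conditioners at $u$ eventually have the activation pattern of their bias-free versions at $v$. Hence
$$s_l(u)=M(\bar s_l(v)+o(1)),\qquad t_l(u)=M(\bar t_l(v)+o(1)),\qquad\nabla t_l(u)=\nabla\bar t_l(v).\tag{10}$$
By condition 3, the vector $\bar t_l(v)=\nabla\bar t_l(v)v$ has no zero entry.

*Forward pass.* We prove by induction on $l\ge0$ that:

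- $u_l=M_l(v_l+o(1))$ and $M_{l-1}=o(M_l)$;
- every entry of $u_l$ has modulus at least $1$ and a sign determined by the weights.

Both statements hold for $l=0$, and the second also holds for $l=-1$.

Let $l\ge1$ and $\sigma^{(l)}=\bar s_l(v_{l-1})$. Since $0\le\log|u_{l-2,j}|=o(M_{l-1})$, equation (10) gives
$$\log|u_{l,j}-t_{l,j}(u_{l-1})|=(\sigma^{(l)}_j+o(1))M_{l-1}.\tag{11}$$
If $\sigma_j^{(l)}>0$, the scaled term in (2) dominates, and $u_{l,j}$ has the sign of $u_{l-2,j}$. If $\sigma_j^{(l)}<0$, the shift dominates, and $u_{l,j}=(\bar t_{l,j}(v_{l-1})+o(1))M_{l-1}$.

The largest entry of $\sigma^{(l)}$ is positive and unique. The corresponding entry of $u_l$ therefore dominates the others, and
$$\log M_l=\big(\max_j\sigma^{(l)}_j+o(1)\big)M_{l-1}.\tag{12}$$
This completes the induction, and iterating (12) gives (a). Let $k$ index the smallest entry of $\sigma^{(L)}$, which is negative. Then (11) gives (b).

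*Backward pass.* No pre-activation vanishes at these points, so the log-density is smooth in $\theta$ there. For $-1\le l\le L-2$, let $a_l$ be its derivative with respect to $u_l$ when the variables of smaller index are recomputed by (3). The chain rule gives $a_{-1}=-u_{-1}$ and, for $l\ge0$,
$$a_l=\beta_l-\nabla t_{l+1}^T\big(e^{-s_{l+1}}\odot a_{l-1}\big)-\nabla s_{l+1}^T\big(u_{l-1}\odot a_{l-1}+\mathbf 1\big).\tag{13}$$
Here $\beta_0=-u_0$ and $\beta_l=e^{-s_l}\odot a_{l-2}$ for $l\ge1$. Each conditioner is evaluated at its own input.

We claim that every entry of $a_l$ has constant sign and satisfies $0\le\log|a_{l,j}|\le C_\theta M_l$. This is clear for $l=-1$. Assume it for smaller indices. Entry $j$ of $e^{-s_{l+1}}\odot a_{l-1}$ then has log-modulus $(-\sigma_j^{(l+1)}+o(1))M_l$. So the entry with the most negative $\sigma_j^{(l+1)}$ dominates.

Since $\nabla t_{l+1}$ is a constant matrix with no zero entry, every entry of the middle term of (13) has constant sign and log-modulus $(-\min_j\sigma_j^{(l+1)}+o(1))M_l$. The other two terms have norm at most $e^{o(M_l)}$. This proves the claim.

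Finally, $\partial_{b_k}\log p_\theta=-e^{-s_{L,k}}a_{L-2,k}$, which gives (c). ∎

The upper bound in (4) follows from $|g_\theta|\le e^{\Lambda_\theta}$, Lemma 3 and the Gaussian tail of $|z|$. The lower bound follows from Lemma 4(a) and (c) with $R=C_\theta r$.

With probability at least $e^{-NR^2}$, all $N$ latent points of a mini-batch lie in $Z_R$. The $b_k$-coordinates of their gradients then share a sign, so a convex combination cannot cancel them. ∎

## D Proofs of Theorems 3 and 5

**Upper bounds.** Let $S=1+|z|$ for Theorem 3 and $S=1+|z|+|X|$ for Theorem 5. In both cases $\mathbb Ee^{\lambda S}\le e^{C\lambda^2}$ for $\lambda\ge1$. For independent copies $S_i$, Jensen's inequality gives $\mathbb E\max_{i\le n}S_i\le C\sqrt{\log n}$ and
$$\mathbb E\max_{i\le n}e^{CS_i}\le\inf_{\lambda\ge1}\big(n\,\mathbb Ee^{\lambda CS}\big)^{1/\lambda}\le e^{C'\sqrt{\log n}}.$$
Combine these bounds with Lemma 3 and (1).

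**Theorem 3(c).** Partition the regular set according to the index $k$ of Lemma 4. Within one part, fix all parameters except $b_k$. The statistic
$$y(X)=u_{L,k}-\big(t_{L,k}(u_{L-1})-b_k\big)$$
is a function of $X$ that does not involve $b_k$. Also, $y(X)-b_k$ is a function of $z$ that does not involve $b_k$.

By Lemma 4(a) and (b), the hypothesis of Lemma 2 holds with $j=L-1\ge2$. Both conclusions follow for almost every $b_k$. Fubini's theorem extends them to almost every regular $\theta$.

**The examples.** We use two coordinates in each half, writing $u_0=(z_1,z_3)$ and $u_{-1}=(z_2,z_4)$. Any other coordinates are left unchanged. Unspecified conditioners are zero. A layer with zero conditioners only swaps the halves, so each example extends to greater depth. All maps below are realized with one unit per hidden layer and parameters in $[-1,1]$.

*Two and three layers.* For an input $w=(w_1,w_2)$, set
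$$s_1(w)=(w_1^+,0),\qquad s_2(w)=(0,-w_1^+),\qquad t_2=(0,b).$$
The output is a funnel family with $\xi=z_3$ and $V=z_2^+e^{z_1^+}$. Adding the layer $s_3=-s_1$ restores the coordinate $z_2$, so that $|X|\le|z|+1$. This bound implies membership in $\Theta_{\rm sg}$, since $e^{2/K^2}(1-4/K^2)^{-m}\le2$.

Choose $\tau$ with $\Pr(V>\tau)=1/(8n)$. For large $n$,
$$\Pr\big(V>e^{\sqrt{\log n}}\big)\ge\Pr(z_2>1)\Pr\big(z_1>\sqrt{\log n}\big)>\frac1{8n},$$
so $\tau\ge e^{\sqrt{\log n}}$. Let $A=2\sqrt{\log n}$. Both $\Pr(z_1>A)$ and $\Pr(z_2>\tau)$ are at most $n^{-2}$. Hence
$$\Pr(V>\tau,\ 0<z_1\le A)\ge\frac1{16n}.$$
On this event, increasing $z_1$ by $1/A$ multiplies $V$ by $e^{1/A}$ and the Gaussian density by at least $e^{-2}$. Thus $\Pr(V\ge\tau e^{1/A})\ge c/n$.

Lemma 1 with $t=\tau e^{1/A}$ gives a risk of at least $(c/n)(\tau/A-C\log n)$. This exceeds $e^{\frac12\sqrt{\log n}}/n$ for large $n$. It proves the lower bounds in Theorem 3(b), and in Theorem 5 for $L\in\{3,4\}$.

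*Five layers.* Set
$$s_1(w)=(w_1^+,0),\quad s_2(w)=(0,w_1^+),\quad s_3(w)=(0,-w_2^+),\quad t_3=(0,b),\quad s_4=-s_2,\quad s_5=-s_1.$$
Then $u_4=(z_1,z_3)$ and $u_5=(z_2,b+z_4e^{-V})$, which is (6). Again $|X|\le|z|+1$.

The event $\{z_1\ge R,\ z_2\ge1,\ z_3\ge1,\ |z_4|\le1\}$ has probability at least $e^{-R^2}$ for large $R$. On it, the last coordinate of (6) is within $\exp(-\exp_2(R))$ of $b$. Lemma 2 shows that the risk is infinite. ∎

## E Proof of Theorem 4

**Part (a).** When $L=1$, we have $X=(u_0,u_1)$ with $|u_1|\le e^{C(1+|z|)}$. By (3), the map $\theta'\mapsto\log p_{\theta'}(X)$ is Lipschitz on all of $\Theta$, with a constant $e^{C(1+|z|)}$ that is square integrable.

For a Lipschitz parametric class on a bounded set with a square integrable Lipschitz constant, the expected uniform deviation of the empirical loss differences is $O(n^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). This deviation bounds the excess loss of maximum likelihood.

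**Part (b).** Fix a regular $\theta$, and take $v_1$ and $k$ from Lemma 4. Primes denote quantities of the flow $\theta'\in\Theta'$, and constants may depend on $\Theta'$. Let
$$\Theta'_+=\{\theta'\in\Theta':\ \text{every entry of }\bar s_2'(v_1)\text{ is nonnegative}\}.$$
This set is compact and contains $0$. For any $\theta'$, the map $\bar s_2'$ is Lipschitz and positively homogeneous, and $|s_2'-\bar s_2'|\le C$. So on $Z_R$,
$$s_2'(u_1)=M_1\big(\bar s_2'(v_1)+o(1)\big).\tag{14}$$

*Step 1: flows in $\Theta_+'$ stay away from $P_\theta$.* Write a data point as $(x_1,x_2)\in\mathbb R^m\times\mathbb R^m$, and let
$$E_R=\big\{x_1\in u_1(Z_R),\ \ |x_{2,k}-t_{2,k}(x_1)|\le e^{-c_\theta\|x_1\|_\infty}\big\}.$$
By Lemma 4, $P_\theta(E_R)\ge e^{-R^2}$. On $E_R$ we have $e^{c_\theta R}\le\|x_1\|_\infty\le e^{CR}$.

Now generate $(u_1',u_2')$ from some $\theta'\in\Theta_+'$. By (14), $s_{2,k}'(x_1)\ge-o(\|x_1\|_\infty)$ on $E_R$. Membership in $E_R$ therefore confines $u_{0,k}'$ to an interval, determined by $u_1'$, of length at most $\exp(-e^{c_\theta R/2})$.

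Where $|u_0'|\le2R$, the pair $(u_0',u_1')$ has density at most $e^{CR}$. Bounding the volume of the remaining coordinates gives
$$P_{\theta'}(E_R)\le\Pr(|u_0'|>2R)+e^{C'R}\exp(-e^{c_\theta R/2})=o(e^{-R^2}).$$
Thus $P_{\theta'}\ne P_\theta$. By Scheffé's lemma, $\theta'\mapsto P_{\theta'}$ is continuous in total variation. Hence
$$\Delta(\theta,\Theta'):=\min_{\theta'\in\Theta_+'}\mathrm{TV}(P_\theta,P_{\theta'})>0.$$

*Step 2: any other fixed flow has infinite loss for almost every bias.* Fix $\theta'\notin\Theta_+'$ and an index $j$ with $\bar s_{2,j}'(v_1)<0$. Fix all of $\theta$ except the output bias $b_j$ of $t_2$. Draw $X\sim P_\theta$ and invert it with $\theta'$. Then
$$u_{0,j}'=(b_j-y(z))\,e^{-s_{2,j}'(u_1)},$$
where neither the function $y$ nor $u_1$ depends on $b_j$.

By (8), the function $b_j\mapsto\sum_{R\ge1}\Pr(|y-b_j|\le R^{-2}\mid Z_R)$ is integrable. So for almost every $b_j$, its terms are eventually below $1/2$. By (14), there is $a>0$ such that, for all large $R$,
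$$\mathbb E|u_0'|^2\ge\tfrac12e^{-R^2}R^{-4}\exp(e^{aR}).$$
Hence $\mathbb E|u_0'|^2=\infty$. On the other hand, (3) and the linear growth of the conditioners give
$$\log\frac{p_\theta(X)}{p_{\theta'}(X)}\ge\frac{|u_0'|^2}4-C\big(1+|z|^2+|u_1|\big).$$
The subtracted term is integrable, because $|u_1|\le e^{C(1+|z|)}$. Therefore $\mathrm{KL}(P_\theta\|P_{\theta'})=\infty$.

*Step 3: estimators.* Steps 1 and 2 show that each fixed $\theta'\in\Theta'$ satisfies the stated alternative for almost every regular $\theta$. Apply this to the output $\widehat\theta$ on each fixed data set and seed. As in Lemma 2, Fubini's theorem and the absolute continuity of $P_\theta^n$ finish the proof. ∎

## F Proof of Proposition 6

**Part (a).** The forward pass of Lemma 4 changes only for entries with $\sigma_j^{(l)}<0$. For these, (11) is replaced by $|u_{l,j}-t_{l,j}(u_{l-1})|\le2M_{l-2}$. The shift still dominates, so Lemma 4(a) and (12) remain valid.

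Let $f$ be a unit in the last hidden layer of $t_L$ whose bias-free version is active at $v_{L-1}$. Such a unit exists by condition 3 of Definition 2. Let $w$ be its weight in output $k$, and fix all other parameters. Define
$$y(X)=\frac{u_{L,k}-\big(t_{L,k}(u_{L-1})-wf(u_{L-1})\big)}{f(u_{L-1})},$$
with $y=0$ where the denominator vanishes. This statistic does not involve $w$. On $Z_R$, we have $f(u_{L-1})\ge c_\theta M_{L-1}$, and so
$$|y-w|\le C_\theta\frac{M_{L-2}}{M_{L-1}}\le\exp\big(-\exp_{L-2}(c_\theta R)\big).$$
The constants do not depend on $w$. Apply Lemma 2 with $j=L-2\ge2$, and then Fubini's theorem.

**Part (b).** We repeat the proof of Lemma 3. Now $N_l\le Ce^BN_{l-1}$, so every $|u_l|$ is at most $U=(Ce^B)^LN_0$. Each inverse step is $CBe^BU^2$-Lipschitz on the relevant region. Hence $\Lambda_\theta(X)\le C(B+\log(2+|z|))$, and (1) gives the upper bound.

For the lower bound, choose $a$ with $\Pr(z_1>a)=1/(8n)$. Then $1\le a^2\le2\log(8n)$. Use a single nonzero layer, with
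$$s_1(w)=\big(0,-(w_1/a-1)^+\big),\qquad t_1=(0,b).$$
This gives a funnel family with $V=B\tanh((z_1/a-1)^+)$, and $\Pr(V>0)=1/(8n)$.

The standard bounds on Mills' ratio give $\Pr(z_1\ge a+1/a)\ge c/n$. On this event, $V\ge B/(2a^2)$. Lemma 1 with $\tau=0$ yields a risk of at least
$$\frac cn\Big(\frac B{2a^2}-C\log n\Big).$$
This is at least $cB/(n\log n)$ when $B\ge C\log^2n$. ∎
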